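# Composing Provably Fair Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A data producer who cleans a dataset is usually required to protect several sensitive variables at once. If each variable can be removed with small reconstruction error, can they all? We show that the answer is yes for approximate statistical parity and no for exact parity.

Let $w_i$ be the earthmover distance between the two groups of the $i$-th variable. In any metric space, one representation holds every downstream decision to statistical parity $\delta_i$ for every $i$, with average reconstruction error at most $\sum_i w_i/(8\delta_i)$. The constant is optimal. The same representation bounds disparate impact and conditional entropy, and it needs no sensitive variable at test time. The construction also merges separately designed fair representations, with a guarantee for all target tasks simultaneously. For Euclidean distance the sum improves to a root sum of squares, and we determine the worst case in every dimension within a factor of six.

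For exact parity, the joint cost can exceed the separate costs by an unbounded factor with two variables. If the $m$ variables are balanced and are columns of the input, the worst factor is $m^{(1/2+o(1))m}$.

## 1 Introduction

Decisions about credit and employment are regulated with respect to many personal characteristics, including sex, race, age and marital status. These characteristics overlap and are correlated. Different authorities may oversee them and apply different tolerances.

McNamara, Ong and Williamson [1] divide responsibility for fairness among a *data producer*, a *data user* and a *data regulator*. The producer replaces the input $X$ by a cleaned version $X_f$. The regulator is assured that every decision made from $X_f$ is fair with respect to one binary sensitive variable. The user receives guarantees on individual fairness, target utility and the cost of mistrust, all of which follow from a bound on the reconstruction error $\mathbb E\,d(X,X_f)$.

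Two features of this model suggest that it should accommodate many regulators. Its group fairness guarantee survives further processing, and its reconstruction error obeys the triangle inequality. We therefore ask: **is the cost of satisfying $m$ regulators controlled by the costs of satisfying each one?**

Cleaning the variables one after another does not settle this. Each stage may separate the groups that later stages must merge, so iterating a bound for one variable gives a bound exponential in $m$. Removing the whole tuple of sensitive variables does not settle it either. If the distance depends only on the exclusive-or of two independent fair bits, then each bit can be removed for free but the pair cannot.

We give four kinds of guarantee.

1. **Group fairness.** With a positive tolerance, the costs add. We find the optimal constant, which depends on neither $m$, the metric space, nor the dependence among the variables.
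2. **Target utility.** Any $m$ fair representations can be merged without target labels. On every target, the risk of the result is at most a weighted sum of their risks.
3. **Euclidean reconstruction.** Under the distance used to train representations in [1], the costs add in quadrature for statistical parity, though not for disparate impact.
4. **Exact parity.** With zero tolerance no general composition bound exists. For balanced columns of the input, we determine the worst factor to within $(m+1)/2$.

The main construction is a random walk on records that keeps one *ledger* for each sensitive variable. The ledger accumulates the imbalance between the two groups along the walk. When it reaches a limit, the walk moves to a similar record from the other group.

Section 2 reviews earlier work and Section 3 states the guarantees. Section 4 describes the walk, and Section 5 concludes. All proofs are in Section 6.

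## 2 Background

For one sensitive variable, repairing data is closely related to optimal transport [4, 5], including when the variable is unavailable at test time [7]. Dwork et al. [3] showed that the earthmover distance between two groups bounds the statistical parity of every individually fair decision. The costs of using a fair representation were studied further in [2]. In the terms of [3], we find how much distortion suffices to extend a guarantee about individually fair decisions to all decisions, for many variables together.

Several sensitive variables have been considered in subgroup auditing [8] and in disentangled representation learning [9]. Hu, Ratz and Charpentier [10] apply Wasserstein barycenters sequentially to a scalar prediction, using the sensitive variables at test time. On a finite input space, an optimal repair can be computed by convex programming [6]. Such programs are related to the simultaneous transport of Wang and Zhang [11], who give duality results and lower bounds in terms of ordinary transport costs. To our knowledge, no earlier work bounds the cost of a joint repair from above by the costs of the separate repairs.

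The closest upper bounds come from adding noise. Wasserstein mechanisms for Pufferfish privacy [12, 13] protect many pairs of distributions at once. They bound likelihood ratios using noise scaled to the *largest* displacement in a transport plan. Gaussian smoothing, used for fairness certificates in [14], gives statistical parity $\delta$ in $\mathbb R^n$ with error of order $\sqrt n\max_i w_i/\delta$. Our first theorem bounds likelihood ratios using only *average* displacement, and it holds in every metric space. Our Euclidean bound is never worse in order than Gaussian smoothing, and improves on it by a factor of order at least $\sqrt{n/m}$ when $m<n$.

We borrow several techniques. Adding an auxiliary variable to make a walk nonreversible is the idea behind lifted Markov chains [15]. The Euclidean proof combines Ball's Markov type argument [16] with an energy estimate of the kind used by Kipnis and Varadhan [17]. The exact parity result uses a Hoffman-type bound [18], gradient averaging as in the construction of the Steiner point, and the ill-conditioned sign matrices of Alon and Vũ [19].

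## 3 Theoretical guarantees for composing fair representations

The input $X$ has distribution $P$ with finite support $\mathcal X$ in a space with pseudometric $d$. Zero distances allow $d$ to ignore some columns. Section 3.6 removes the finiteness assumption.

The sensitive variables $S_1,\dots,S_m$ are binary, and their joint distribution with $X$ is arbitrary. Write $p_i=p(S_i=1)\in(0,1)$ and $q_i=\min(p_i,1-p_i)$. We call $S_i$ *balanced* if $p_i=1/2$. Let $P_{is}$ be the distribution of $X$ given $S_i=s$.

A *representation* $f$ is a possibly randomized map applied to $X$ alone, with output $X_f$. A *decision* is a function $h$ giving an acceptance probability $h(X_f)\in[0,1]$.

**Definition 1 (Fairness of a representation).** Let $h_{is}=\mathbb E[h(X_f)\mid S_i=s]$. The statistical parity and normalized disparate impact of $f$ are
$$SP_i(f):=\sup_h|h_{i1}-h_{i0}|,\qquad DI_i(f):=\sup_h\left(1-\frac{\min(h_{i0},h_{i1})}{\max(h_{i0},h_{i1})}\right).$$
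The second supremum omits decisions that never accept.

Thus $SP_i(f)$ is the total variation distance between the cleaned distributions of the two groups.

**Definition 2 (Costs).** The average reconstruction error is $\mathrm{Rec}(f):=\mathbb E\,d(X,X_f)$. The *separate cost* of $S_i$ is
$$r_i:=\inf\{\mathrm{Rec}(f):SP_i(f)=0\}.$$
The *earthmover distance* $w_i$ is the minimum of $\mathbb E_{(x,y)\sim\pi}\,d(x,y)$ over couplings $\pi$ of $P_{i1}$ and $P_{i0}$.

If both groups are mapped to the same distribution, the triangle inequality gives
$$r_i\ge q_iw_i.\tag{1}$$
Equality holds when $S_i$ is a function of $X$, since the smaller group can then be transported onto the larger.

### 3.1 Guaranteeing group fairness

Our first result controls all three group fairness measures of [1] with one representation. Entropy is measured in bits.

**Theorem 1 (Costs add).** For any $\delta_1,\dots,\delta_m>0$ there is a representation $f$ such that $X_f$ has distribution $P$, and for every $i$,
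$$SP_i(f)\le\delta_i,\qquad DI_i(f)\le\frac{4\delta_i}{1+4q_i\delta_i},\qquad H(S_i\mid X_f)\ge H(S_i)-2\delta_i^2 .$$
Its reconstruction error satisfies
$$\mathrm{Rec}(f)\le\sum_{i=1}^m\frac{w_i}{8\delta_i}\le\sum_{i=1}^m\frac{r_i}{8q_i\delta_i}.$$

Each regulator's term depends only on that regulator's variable and tolerance. The guarantee concerns the listed variables. To protect an intersection of groups, one adds its indicator to the list.

### 3.2 Guaranteeing target task utility

Theorem 1 can be substituted into the utility and cost of mistrust bounds of [1]. By Markov's inequality, it can also be substituted into their individual fairness bound. Those bounds require Lipschitz conditions. We next give a guarantee that requires none.

**Definition 3 (Risk of a representation).** Let $Y$ be a binary target, let $\eta(x)=p(Y=1\mid X=x)$, and let $D$ be a metric on $[0,1]$. Then
$$R_Y(f):=\inf_h\mathbb E\,D\big(h(X_f),\eta(X)\big).$$

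For deterministic $f$, this is the least target variable risk, in the sense of [1], that a user of $f$ can achieve.

**Theorem 2 (Merging representations).** Let $f_1,\dots,f_m$ be representations with values in arbitrary finite sets, and suppose $SP_i(f_i)\le\gamma_i<1$. For any $\delta_1,\dots,\delta_m>0$ there is one representation $f$ such that $SP_i(f)\le\gamma_i+\delta_i$ for every $i$, and
$$R_Y(f)\le\sum_{i=1}^m\frac{R_Y(f_i)}{8q_i\delta_i}\qquad\text{for every target }Y\text{ and every }D.$$

In particular, a target that every $f_i$ preserves exactly is also preserved exactly by $f$. The producer need not know which targets these are.

### 3.3 Guaranteeing Euclidean reconstruction error

For Euclidean distance, the displacements made for different regulators can be arranged to partly cancel.

**Theorem 3 (Costs add in quadrature).** Let $d$ be Euclidean distance on $\mathbb R^n$. Put $\rho_i=w_i/\delta_i$, and order the variables so that $\rho_1\ge\dots\ge\rho_m$.

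(a) There is a representation with $X_f\sim P$, with $SP_i(f)\le\delta_i$ for every $i$, and with
$$\mathbb E\|X-X_f\|_2^2\le\frac1{4e}\sum_{i=1}^m\rho_i^2 .$$

(b) There is a representation with $SP_i(f)\le\delta_i$ for every $i$, and with
$$\mathrm{Rec}(f)\le0.71\Big(\sum_{i\le\min(m,n)}\rho_i^2\Big)^{1/2}.$$

Part (a) bounds the mean *squared* error, although $w_i$ is only a first-moment transport cost.

### 3.4 Limits on the guarantees

**Theorem 4 (Tightness).**

(a) For any $w_i>0$ and $\delta_i\in(0,\frac12]$ there is an input in $\mathbb R^m$, with balanced sensitive variables, whose earthmover distances are $w_i$ under both the $\ell_1$ and $\ell_2$ norms. On this input, $SP_i(f)\le\delta_i$ for all $i$ implies
$$\mathbb E\|X-X_f\|_1\ge\sum_i\frac{w_i}{8\delta_i},\qquad \mathbb E\|X-X_f\|_2\ge\frac18\Big(\sum_i\frac{w_i^2}{\delta_i^2}\Big)^{1/2}.$$

(b) There is an input on the real line, with $w_i=1/m$ for all $i$, on which $DI_i(f)\le\frac12$ for all $i$ implies $\mathrm{Rec}(f)\ge\frac16$.

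The first error bound of Theorem 1 is therefore attained for every $m$. When $m>n$, we can apply part (a) to the first $n$ variables and make the others independent of $X$. Hence Theorem 3(b) is within a factor of six of the worst case over inputs whose earthmover distances are at most $w_i$. Part (b) shows that disparate impact obeys no quadrature law in the $w_i$, since there $(\sum_iw_i^2)^{1/2}=m^{-1/2}$.

The factor $1/(8q_i\delta_i)$ multiplying the separate costs is also necessary.

**Theorem 5 (Two cheap variables can be jointly expensive).** For $p,\theta\in(0,\frac12]$ there is a four-point input with $p_1=p_2=p$,
$$r_1=0,\qquad r_2\le\frac{\theta p}{2(1-p)(1-\theta)},$$
on which every representation satisfies
$$\mathrm{Rec}(f)\ge\frac12-\frac{1-p}{\theta}\big(SP_1(f)+SP_2(f)\big).$$
The same statements hold with reconstruction error replaced by $R_Y$, for a suitable target $Y$ and $D(a,b)=|a-b|$.

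For $\delta_1+\delta_2\le\frac18$, take $\theta=4(1-p)(\delta_1+\delta_2)$. Meeting both tolerances then costs at least
$$\frac14\ge(1-\theta)\frac{r_2}{8p(\delta_1+\delta_2)}.$$
Letting $\delta_2\to0$ and $\delta_1/\delta_2\to0$ shows that the coefficient $1/(8q_i\delta_i)$ in Theorems 1 and 2 is asymptotically optimal for every group size.

### 3.5 Guaranteeing exact parity

In Theorem 5, exact parity for both variables costs at least $\frac12$, while $r_1+r_2\to0$ as $\theta\to0$. So no general composition bound holds at zero tolerance. That example uses a variable which is not determined by $X$. For balanced columns of the input a bound exists, but it grows faster than exponentially.

**Definition 4 (Conditioning of sign matrices).** Let $\chi_m$ be the largest $\ell_1$ norm of a column of $B^{-1}$, over invertible $B\in\{-1,1\}^{m\times m}$.

Alon and Vũ [19] proved that the largest absolute entry of such an inverse is $m^{(1/2+o(1))m}$. It follows that $\chi_m=m^{(1/2+o(1))m}$.

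**Theorem 6 (Cost of exact parity).** Suppose every $S_i$ is a balanced function of $X$. Let $r$ be the infimum of $\mathrm{Rec}(f)$ subject to $SP_i(f)=0$ for all $i$. Then
$$r\le\frac{m+1}{2}\,\chi_m\sum_ir_i .$$
For every $m$ there is such an input with $r\ge\chi_m\sum_ir_i>0$.

### 3.6 Continuous inputs and deterministic representations

The representation functions of [1] are deterministic, and their inputs may be continuous. Our upper bounds extend to that setting.

**Lemma 7 (General inputs).** Let $X$ take values in a separable metric space and have a finite first moment. The fairness bounds of Theorems 1 and 3(a) remain achievable, with $\mathrm{Rec}(f)$ arbitrarily close to, or below, the bound that each theorem implies. If $X$ has no atoms, $f$ can be chosen deterministic.

## 4 Practical approach

### 4.1 Constructing a representation

For each $i$, choose a distribution $\pi_i$ on pairs of records, with first marginal $A_i$ and second marginal $B_i$. For Theorem 1, $\pi_i$ is an optimal coupling of $A_i=P_{i1}$ and $B_i=P_{i0}$. Set $\beta_i=1/(8\delta_i)$ and choose an integer $K\ge2$.

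**Definition 5 (Ledger walk).** The state is a record $x$ together with ledgers $\ell\in\{1,\dots,K\}^m$. Start at the input record, with independent uniform ledgers. In continuous time, two kinds of event occur for each $i$.

- At rate $K\beta_iA_i(x)/P(x)$, increase $\ell_i$ by one. If $\ell_i=K$, leave it unchanged and instead replace $x$ by $y$ with probability $\pi_i(x,y)/A_i(x)$.
- At rate $K\beta_iB_i(x)/P(x)$, decrease $\ell_i$ by one. If $\ell_i=1$, leave it unchanged and instead replace $x$ by $y$ with probability $\pi_i(y,x)/B_i(x)$.

Release the record held at an independent time $T$, uniform on $[0,1]$.

The following lemma describes a limit of these walks as $K\to\infty$. We write $PF$ for the output distribution of a Markov kernel $F$ on input distribution $P$.

**Lemma 8 (Ledger lemma).** There is a Markov kernel $F$ on $\mathcal X$, with $PF=P$, that has the following properties.

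(a) For every pseudometric $d$ on $\mathcal X$,
$$\sum_{x,z}P(x)F(x,z)d(x,z)\le\sum_i\frac{\mathbb E_{\pi_i}d}{8\delta_i}.$$

(b) Let $g_i(z)=(A_iF-B_iF)(z)/P(z)$, and let $U_i$ be uniform on $[-4\delta_i,4\delta_i]$. For every convex $\Phi:\mathbb R\to\mathbb R$,
$$\mathbb E_{z\sim P}\,\Phi(g_i(z))\le\mathbb E\,\Phi(U_i).$$

### 4.2 Running the walk

In the setting of Theorem 1, the rates require only the probabilities $p(S_i=1\mid X=x)$, because $P_{i1}(x)/P(x)=p(S_i=1\mid X=x)/p_i$. The jumps require only the separate couplings. No model of the joint distribution of the sensitive variables is needed.

Averaged over inputs, the walk has $K\sum_i\beta_i$ events. The proof of Lemma 8 shows that for finite $K$ it already meets the error bound of Theorem 1, with
$$SP_i\le\delta_i+\frac1K+2\sqrt{\delta_i/K}.$$

As an example, take balanced variables and $\delta_i=1/18$. Theorem 1 gives $DI_i\le0.2$, so every decision passes the four-fifths rule for every variable. The reconstruction error is at most $4.5\sum_ir_i$. These are population guarantees, and we do not analyze the error from estimating the couplings.

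## 5 Conclusion and future work

The separation of roles proposed in [1] extends to many regulators, provided each allows a positive tolerance. Their costs add with an optimal constant, and for statistical parity in Euclidean space they add in quadrature. Exact parity does not compose for two general variables, and composes only with a superexponential factor for balanced columns.

We have not found the optimal Euclidean constant. It is also open whether a categorical variable can be handled more cheaply than by listing its indicators, and what finite-sample guarantees the ledger walk admits.

## 6 Proofs of theoretical guarantees

**Proof of Lemma 8.** Fix $K$. Let $X_t$ be the record at time $t$, with $X_0\sim P$, and let $F_K(x,z)=p(X_T=z\mid X_0=x)$.

*Stationarity.* Put $\mu(x,\ell)=P(x)K^{-m}$. The flux of a transition is its rate multiplied by the $\mu$-mass of its starting state. Fix $i$ and the values of all other ledgers. For each pair $(x,y)$, send flux $K^{1-m}\beta_i\pi_i(x,y)$ around the cycle
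$$(x,1)\to\dots\to(x,K)\to(y,K)\to\dots\to(y,1)\to(x,1),$$
where the second entry is $\ell_i$.

After summing over pairs, each upward step at $x$ carries flux $K^{1-m}\beta_iA_i(x)$, and each downward step at $y$ carries flux $K^{1-m}\beta_iB_i(y)$. These fluxes, and those of the jumps, are exactly the ones in Definition 5. A sum of cycle flows has equal inflow and outflow at every state. Hence $\mu$ is stationary and $PF_K=P$.

*Reconstruction error.* Each cycle travels distance $2d(x,y)$, and the other ledgers have $K^{m-1}$ possible values. The expected distance travelled per unit time is therefore $2\sum_i\beta_i\mathbb E_{\pi_i}d$. Since $\mathbb ET=\frac12$, the triangle inequality gives (a) for $F_K$.

*Fairness.* Fix $i$ and omit its subscript. Put $a=A/P$, $b=B/P$, $\phi=a-b$, and
$$\zeta_t=\frac{\ell(t)-(K+1)/2}{K\beta}.$$
The drift of $\zeta$ in state $(x,\ell)$ is $\phi(x)-e(x,\ell)$, where
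$$e(x,\ell)=a(x)\mathbf 1(\ell=K)-b(x)\mathbf 1(\ell=1),\qquad \mathbb E_\mu|e|\le 2/K.$$
By Dynkin's formula,
$$\zeta_1-\zeta_0=\int_0^1\big(\phi(X_t)-e(X_t,\ell(t))\big)\,dt+M,$$
where $M$ is the value at time 1 of a martingale starting at zero. Its second moment is the expected sum of the squared jumps of $\zeta$. These jumps have size $1/(K\beta)$, and their expected number is at most $2K\beta$. So $\mathbb EM^2\le2/(K\beta)$, and
$$\int_0^1\phi(X_t)\,dt=\zeta_1-\zeta_0+R,\qquad \mathbb E|R|\le\varepsilon_K:=\frac2K+4\sqrt{\delta/K}.\tag{2}$$

By stationarity, $(X_0,X_t)$ has the same distribution as $(X_{1-t},X_1)$. Therefore
$$(AF_K-BF_K)(z)=\mathbb E\big[\phi(X_0)\mathbf 1(X_T=z)\big]=\mathbb E\Big[\mathbf 1(X_1=z)\int_0^1\phi(X_t)\,dt\Big].$$
Under $\mu$ the ledger is independent of the record, so $\mathbb E[\zeta_1\mid X_1]=0$. Define
$$g_K=(AF_K-BF_K)/P,\qquad u_K(z)=\mathbb E[-\zeta_0\mid X_1=z].$$
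Then (2) gives $\mathbb E_P|g_K-u_K|\le\varepsilon_K$.

The variable $-\zeta_0$ is uniform on the midpoints of $K$ equal subintervals of $[-4\delta,4\delta]$. Two applications of Jensen's inequality give
$$\mathbb E_P\Phi(u_K)\le\mathbb E\Phi(-\zeta_0)\le\mathbb E\Phi(U).$$
Taking $\Phi(t)=|t|$ gives $\frac12\mathbb E_P|g_K|\le\delta+\varepsilon_K/2$, which is the bound quoted in Section 4.2.

The set of kernels on $\mathcal X$ is compact, so a subsequence of $F_K$ converges to some $F$. Along this subsequence $u_K\to g$ pointwise, for every $i$. Properties (a) and (b), and the identity $PF=P$, pass to the limit. ∎

**Proof of Theorem 1.** Apply Lemma 8 to optimal couplings of $P_{i1}$ and $P_{i0}$. Part (a) and inequality (1) give the error bounds. Applying part (b) with $\Phi(t)=|t|$, $(|t|-4\delta_i)_+$ and $t^2$ gives
$$\mathbb E_P|g_i|\le2\delta_i,\qquad |g_i|\le4\delta_i,\qquad \mathbb E_Pg_i^2\le\tfrac{16}3\delta_i^2 .$$

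The first inequality gives $SP_i(f)=\frac12\mathbb E_P|g_i|\le\delta_i$.

Next, let a decision have group acceptance rates $a\ge b$. Its overall acceptance rate is at most $a-q_i(a-b)$. The second inequality gives
$$a-b\le4\delta_i\big(a-q_i(a-b)\big),$$
which rearranges to the bound on $DI_i$.

Finally, Bayes' rule gives $p(S_i=1\mid X_f=z)=p_i+p_i(1-p_i)g_i(z)$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence,
$$H(S_i)-H(S_i\mid X_f)\le\frac{p_i(1-p_i)\,\mathbb E_Pg_i^2}{\ln2}\le\frac{4\delta_i^2}{3\ln2}\le2\delta_i^2 .\qquad∎$$

**Proof of Theorem 2.** Let $Z_i$ be the output of $f_i$. Define
$$c_i(z)=\min_{s}p(Z_i=z\mid S_i=s),\qquad \theta_i=\sum_zc_i(z)\ge1-\gamma_i,$$
and
$$\pi_i(x,y)=\frac1{\theta_i}\sum_{z:\,c_i(z)>0}c_i(z)\,p(X=x\mid Z_i=z,S_i=1)\,p(X=y\mid Z_i=z,S_i=0).$$
The marginals of $\pi_i$ satisfy $\theta_iA_i\le P_{i1}$ and $\theta_iB_i\le P_{i0}$. In each case the remainder has mass $1-\theta_i$.

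Apply Lemma 8 with tolerances $\delta_i/\theta_i$. The resulting representation involves neither $Y$ nor $D$, and it satisfies
$$SP_i(f)\le\theta_i\cdot\frac{\delta_i}{\theta_i}+(1-\theta_i)\le\delta_i+\gamma_i .$$

Given $Y$ and $D$, use the pseudometric $d(x,y)=D(\eta(x),\eta(y))$. For any decision $h$ based on $Z_i$, the triangle inequality through $h(z)$ gives
$$\theta_i\,\mathbb E_{\pi_i}d\le\sum_{s=0}^1\mathbb E\big[D(h(Z_i),\eta(X))\mid S_i=s\big]\le\frac{\mathbb E\,D(h(Z_i),\eta(X))}{q_i}.$$
Hence $\theta_i\mathbb E_{\pi_i}d\le R_Y(f_i)/q_i$. A user of $f$ may take the decision $\eta(X_f)$. By Lemma 8(a), its risk is at most $\sum_i\theta_i\mathbb E_{\pi_i}d/(8\delta_i)$, which proves the claim. ∎

**Proof of Theorem 3.** (a) A variable with $w_i=0$ is independent of $X$ and can be omitted. For the others, let $\pi_i$ be an optimal coupling and put $\alpha_i=w_i/(8e\delta_i^2)$.

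Consider the chain that jumps from $x$ to $y\ne x$ at rate $c(x,y)/P(x)$, where
$$c(x,y)=\sum_i\alpha_i\frac{\pi_i(x,y)+\pi_i(y,x)}{\|x-y\|_2}.$$
It is reversible with respect to $P$. Its generator $L$ has Dirichlet form
$$\mathcal E(u)=\langle u,-Lu\rangle_P=\sum_i\alpha_i\sum_{x\ne y}\pi_i(x,y)\frac{(u(x)-u(y))^2}{\|x-y\|_2}.$$
Start the chain at $X$ and release its state at time 1.

Given a decision $h$, put $u=e^Lh$. The eigenvalues $\lambda$ of $-L$ are nonnegative, and $\lambda e^{-2\lambda}\le1/(2e)$. Expanding in eigenfunctions gives
$$\mathcal E(u)\le\frac{\mathrm{Var}_P(h)}{2e}\le\frac1{8e}.$$
By Cauchy–Schwarz,
$$(h_{i1}-h_{i0})^2=\Big(\sum_{x\ne y}\pi_i(x,y)\big(u(x)-u(y)\big)\Big)^2\le w_i\,\frac{\mathcal E(u)}{\alpha_i}\le\delta_i^2 .$$

For any real function $v$, the inequality $1-e^{-\lambda}\le\lambda$ gives
$$\mathbb E\big(v(X)-v(X_f)\big)^2=2\langle v,(I-e^L)v\rangle_P\le2\mathcal E(v).$$
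Summing over the $n$ coordinate functions,
$$\mathbb E\|X-X_f\|_2^2\le2\sum_i\alpha_iw_i=\frac1{4e}\sum_i\rho_i^2 .$$

(b) If $m\le n$ or $\rho_{n+1}=0$, part (a) suffices. Otherwise put $\rho=(\sum_{i\le n}\rho_i^2)^{1/2}$. First add independent noise $N(0,\sigma^2I)$, with $\sigma=\rho_{n+1}/\sqrt{2\pi}$.

Two such Gaussians centred at $x$ and $y$ have total variation distance at most $\|x-y\|_2/(\sigma\sqrt{2\pi})$. Averaging over $\pi_i$ shows that the noisy input has $SP_i\le w_i/\rho_{n+1}\le\delta_i$ for every $i>n$. The noise costs at most $\sigma\sqrt n\le\rho/\sqrt{2\pi}$. It increases no earthmover distance, since the same noise can be added to both members of a coupled pair.

Now apply part (a), through Lemma 7, to the noisy input and the first $n$ variables. Further processing preserves the guarantees for $i>n$. The result follows because $1/\sqrt{2\pi}+1/(2\sqrt e)<0.71$. ∎

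**Proof of Theorem 4.** (a) Let $V_1,\dots,V_m$ be independent fair bits. Put $X_i=c_iV_i$, where $c_i=w_i/(2\delta_i)$. Independently for each $i$, let $S_i$ agree with $V_i$ with probability $\frac12+\delta_i$.

The two groups of $S_i$ differ only in coordinate $i$, where mass $2\delta_i$ is displaced by $c_i$. Their earthmover distance is therefore $w_i$ in both norms.

Let $h(z)$ be $z_i/c_i$ clipped to $[0,1]$. Given $V_i$, the variable $S_i$ is independent of $X_f$, so
$$\delta_i\ge h_{i1}-h_{i0}=2\delta_i\big(1-2\,\mathbb E|h(X_f)-V_i|\big).$$
Hence $\mathbb E|X_i-(X_f)_i|\ge c_i/4=w_i/(8\delta_i)$. Summing gives the $\ell_1$ bound. Jensen's inequality, applied to the vector of absolute coordinate errors, gives the $\ell_2$ bound.

(b) Let $X$ be uniform on $\{1,\dots,2m\}$. Let $S_i$ equal 1 when $X=2i$, equal 0 when $X=2i-1$, and be a fair coin otherwise. Then $S_i$ is balanced and $w_i=1/m$.

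For each $x$, consider the decision that accepts when $|X_f-x|<\frac12$. Let $s_x$ be the probability of acceptance with $X=x$, and let $o_x$ be the probability of acceptance with $X\ne x$. For $i=\lceil x/2\rceil$, the record $x$ belongs entirely to one group of $S_i$. That group's accepted mass is at least $s_x$, and the other group's is at most $o_x$. So $DI_i\le\frac12$ forces $o_x\ge s_x/2$.

Put $\tau=p(|X-X_f|\ge\frac12)=1-\sum_xs_x$. The acceptance regions are disjoint, so
$$\tau\ge\sum_xo_x\ge\frac{1-\tau}2.$$
Thus $\tau\ge\frac13$ and $\mathrm{Rec}(f)\ge\frac16$. ∎

**Proof of Theorem 5.** Let $X=(t,u)$, where $t$ is Bernoulli with mean $p$ and $u$ is an independent fair sign. The distance between two points is 1 if their $u$ coordinates differ and 0 otherwise. Put $Y=\mathbf 1(u=1)$, $S_1=t$, and
$$p(S_2=1\mid X)=(1-\theta)t+\theta p(1+u).$$
Both sensitive variables have mean $p$. Releasing $(0,u)$ shows that $r_1=0$.

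To remove $S_2$, note that $\mathbb E[(S_2-p)\mathbf 1(u=1)]=\theta p/2$. Each unit of mass at $(1,1)$ contributes $(1-\theta)(1-p)+\theta p$ to this quantity. Send mass
$$\tau=\frac{\theta p/2}{(1-\theta)(1-p)+\theta p}$$
from $(1,1)$ to $(0,-1)$, and send all remaining mass to $(0,u)$. This is possible because $\theta\le\frac12$ implies $\tau\le p/2$. The output is independent of $S_2$. Its reconstruction error is $\tau$, and its risk for $Y$ is at most $\tau$. This proves the bound on $r_2$.

Now take any representation and any decision $h=h(X_f)$. Then
$$\mathrm{Cov}(h,S_2)=(1-\theta)\,\mathrm{Cov}(h,S_1)+\theta p\,\mathbb E[hu].$$
We also have $|\mathrm{Cov}(h,S_i)|\le p(1-p)SP_i(f)$ and $\mathbb E[hu]=\frac12-\mathbb E|h-Y|$. Combining these,
$$\mathbb E|h-Y|\ge\frac12-\frac{1-p}{\theta}\big(SP_1(f)+SP_2(f)\big).$$
This is the claim for $R_Y$. Taking $h$ to indicate that the output's second coordinate is 1 gives the claim for $\mathrm{Rec}$. ∎

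**Proof of Theorem 6.** Write $\sigma(x)\in\{-1,1\}^m$ for the vector with entries $2S_i-1$. Exact parity for all variables is equivalent to $\mathbb E[\sigma(X)\mid X_f]=0$. By the equality case of (1), $r_i=w_i/2$.

*Upper bound.* Restrict the outputs to $\mathcal X$. We minimize $\sum_{x,z}Q(x,z)d(x,z)$ over $Q\ge0$, subject to
$$\sum_zQ(x,z)=P(x)\ \text{ for all }x,\qquad \sum_xQ(x,z)\sigma(x)=0\ \text{ for all }z.$$
A constant output is feasible. By linear programming duality, there is a map $a:\mathcal X\to\mathbb R^m$ such that the optimum equals $\mathbb E\,\psi(X,\sigma(X))$, where
$$\psi(x,s)=\min_z\big(d(x,z)+\langle a(z),s\rangle\big).$$
Each $\psi(\cdot,s)$ is 1-Lipschitz, and $\psi(x,s)\le\langle a(x),s\rangle$. For $v\in\mathbb R^m$ define
$$\Psi(x,v)=\max\Big\{\sum_{s\in\{-1,1\}^m}c_s\psi(x,s)\ :\ c\ge0,\ \sum_sc_ss=v\Big\}.$$
This program is feasible and its value is at most $\langle a(x),v\rangle$. It therefore has a basic optimal solution, supported on the columns of an invertible sign matrix $B$. For that solution, $\sum_sc_s=\|B^{-1}v\|_1\le\chi_m\|v\|_1$. Using the same coefficients at another point $y$, and then exchanging $x$ and $y$, gives
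$$|\Psi(x,v)-\Psi(y,v)|\le\chi_m\|v\|_1\,d(x,y).\tag{3}$$

The function $\Psi(x,\cdot)$ is concave and piecewise linear. For every sign vector $s$ and every $t>0$, it satisfies $\Psi(x,v+ts)\ge\Psi(x,v)+t\psi(x,s)$. Hence $\langle\nabla_v\Psi(x,v),s\rangle\ge\psi(x,s)$ for almost every $v$.

Let $b(x)$ be the average of this gradient over $v$ uniform on $[-1,1]^m$. Then $\langle b(x),s\rangle\ge\psi(x,s)$. Integrating in coordinate $i$,
$$b_i(x)=\tfrac12\,\mathbb E_v\big[\Psi(x,v^{i\to1})-\Psi(x,v^{i\to-1})\big],$$
where $v^{i\to c}$ denotes $v$ with its $i$-th coordinate set to $c$. Since $\mathbb E\|v^{i\to\pm1}\|_1=(m+1)/2$, inequality (3) shows that $b_i$ is $\frac{m+1}2\chi_m$-Lipschitz. Consequently
$$r\le\sum_i\mathbb E[b_i(X)\sigma_i(X)]=\sum_i\frac{\mathbb E_{P_{i1}}b_i-\mathbb E_{P_{i0}}b_i}{2}\le\frac{m+1}2\chi_m\sum_i\frac{w_i}2 .$$

*Lower bound.* Choose $B$ attaining $\chi_m$, with columns $s_1,\dots,s_m$. After permuting its rows and changing the signs of its columns, we may assume that $c=B^{-1}e_1$ is nonnegative and that $\sum_kc_k=\chi_m$.

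Let $X=(k,u)$, where $k$ has distribution $c/\chi_m$ and $u$ is an independent fair sign. Put $\sigma(X)=us_k$. The distance between two points is 1 if their $u$ coordinates differ and 0 otherwise. Every sensitive variable is balanced, and
$$w_i=|\mathbb E[u\sigma_i]|=\frac{|(Bc)_i|}{\chi_m}.$$
Since $Bc=e_1$, we obtain $\sum_ir_i=1/(2\chi_m)$.

Because $B$ is invertible, there is a vector $a$ with $\langle a,s_k\rangle=1$ for every $k$. Thus $u=\langle a,\sigma(X)\rangle$. Exact parity for all variables forces $\mathbb E[u\mid X_f]=0$. Therefore $r=\frac12=\chi_m\sum_ir_i$. ∎

**Proof of Lemma 7.** Fix $\varepsilon>0$. By separability and the finite first moment, there is a measurable map $\kappa$ with finitely many values such that $\mathbb E\,d(X,\kappa(X))\le\varepsilon$. Replacing $X$ by $\kappa(X)$ increases $w_i$ by at most $\varepsilon/q_i$.

Apply the finite result to $\kappa(X)$, obtaining a kernel $F$. The fairness bounds are unchanged. By the triangle inequality, the bound on reconstruction error increases by an amount that tends to zero with $\varepsilon$.

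Now suppose $X$ has no atoms, so that no $P_{is}$ has atoms. We use the theorem of Dvoretzky, Wald and Wolfowitz [20]: given finitely many finite atomless measures, a measurable set can be partitioned into finitely many pieces that have prescribed proportions under all the measures simultaneously.

Partition each cell $\kappa^{-1}(x)$ in proportions $F(x,z)$ under all the $P_{is}$, and map the piece indexed by $z$ to $z$. This deterministic map leaves the joint distribution of $(S_i,\kappa(X),X_f)$ unchanged for every $i$, so the same bounds hold. ∎
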